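# A short proof of Devroye's asymptotic optimality theorem for halo-based density estimates

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $t_n$ be a density estimate with values in a target class $T$, and let $g_n$ be a kernel estimate with a deterministic smoothing factor. The halo rule selects $t_n$ when its $L_1$ distance from $g_n$ is below a threshold $q_n$, and selects $g_n$ otherwise. Devroye (1989a) showed that if $T$ is closed, and $q_n\to0$ slowly enough for a tail condition to hold on $T$, then the expected $L_1$ error of the rule is asymptotic to that of $t_n$ on $T$ and to that of $g_n$ off $T$. We give a short, self-contained proof. Off $T$, a single deterministic inequality replaces both the exponential consistency theorem and the universal lower bound for kernel estimates. On $T$, we keep the original argument and prove the one tail bound that it needs.

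*AMS subject classifications:* 62G07, 62G20.

*Key words:* Density estimation, kernel estimate, model selection, asymptotic optimality, normal density.

## 1. Problem statement

An estimate built for a small class $T$ of densities can be very accurate on $T$ and useless elsewhere. A kernel estimate is safer but usually slower. The main result of Devroye (1989a), his Theorem 2, gives conditions under which the distance between the two estimates tells us which one to use, with asymptotically no loss in expected error. The purpose of this note is to simplify its proof.

The original proof imports three theorems on the $L_1$ error $J_n$ of the kernel estimate:

- (a) exponential consistency: $P(J_n>\varepsilon)\le e^{-cn}$ for large $n$ (Devroye, 1983);
- (b) the universal lower bound $EJ_n\ge(528n)^{-1/2}$ (see Devroye, 1989b);
- (c) exponential concentration of $J_n$ about its mean (Devroye, 1988).

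Densities in $T$ are handled by (c). For a density outside $T$, (a) shows that $t_n$ is rarely selected, and (b) shows that the probability of this mistake is negligible compared with $EJ_n$.

The bounded differences method has since made (c) a textbook result, and has reduced (a) to the universal consistency of the kernel estimate (McDiarmid, 1989; Devroye, 1991; Devroye and Lugosi, 2001). These substitutions give the simplest earlier proof known to us. That proof still needs universal consistency and a lower bound on the error.

Neither is necessary. If the density is at distance $\delta>0$ from $T$, then selecting $t_n$ changes the estimate by at most $q_n$, and it happens only on samples for which the resulting error is at least $\delta$. The *relative* change in the error is therefore at most $q_n/\delta$ for every sample, and it does not matter how often the mistake occurs.

This observation is the new step. The argument on $T$ is Devroye's. Our proof of the required form of (c) is the standard martingale argument of Hoeffding (1963) and Azuma (1967), applied to a norm as in Yurinskii (1974). We write it out so that the main theorem depends on no quoted result about density estimates or concentration.

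When $T$ has one element, the halo rule is a version of Hodges' estimator (Le Cam, 1953). Wu and Zhou (2016) study finite-dimensional generalizations, starting from an estimator with a limit law. Olkin and Spiegelman (1987) and Mazo and Portier (2018) combine parametric and kernel estimates by likelihood rather than by distance.

Section 3 contains the whole proof. Sections 4 and 5 are a supplement, in which the same observation removes a moment condition from Devroye's result for the normal family.

## 2. Definitions

The data $X_1,\dots,X_n$ are independent, with density $f$ on $\mathbb R^d$, and $\|\cdot\|$ is the $L_1$ norm. Let $T$ be a nonempty class of densities. As in Devroye (1989a), it is a standing assumption that the estimate $t_n$ takes its values in $T$.

Unless more is specified, $g_n$ is any estimate with $E\|g_n\|<\infty$. The *kernel estimate* with smoothing factor $h>0$ is
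$$
g_n(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),
$$
where $K$ is a fixed integrable function, possibly signed, with $\int K=1$. It satisfies $\|g_n\|\le\|K\|$.

For a number $q_n\ge0$, the *halo-based estimate* is
$$
f_n=\begin{cases}t_n&\text{if }\|t_n-g_n\|<q_n,\\ g_n&\text{if }\|t_n-g_n\|>q_n.\end{cases}
$$
Ties may be broken either way. We write
$$
J_n=\|g_n-f\|,\qquad R_n(T)=\sup_{f\in T}EJ_n,\qquad \delta(f)=\inf_{t\in T}\|t-f\|.
$$

We call $f_n$ *asymptotically optimal for all densities* if
$$
E\|f_n-f\|\sim\begin{cases}E\|t_n-f\|&\text{for every }f\in T,\\ E\|g_n-f\|&\text{for every density }f\notin T,\end{cases}
$$
where $x_n\sim y_n$ means $x_n=(1+o(1))y_n$.

## 3. The main theorems

**Lemma 1. The basic inequalities.**

A. *Let $f\in T$, and let $\|g_n\|\le\kappa$ for a constant $\kappa$. If $u,v\ge0$ and $u+v\le q_n-R_n(T)$, then*
$$
\big|E\|f_n-f\|-E\|t_n-f\|\big|\le(1+\kappa)\big\{P(J_n-EJ_n\ge u)+P(\|t_n-f\|>v)\big\}.
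$$

B. *If $\delta(f)>0$, then*
$$
\big|E\|f_n-f\|-E\|g_n-f\|\big|\le\frac{q_n}{\delta(f)}\,E\|f_n-f\|.
$$

**Proof.** Outside the two events in part A,
$$
\|t_n-g_n\|\le\|t_n-f\|+J_n<v+R_n(T)+u\le q_n,
$$
so $f_n=t_n$. On those events, $\|f_n-t_n\|\le1+\kappa$. Part A follows from the triangle inequality.

For part B, every sample satisfies
$$
\delta(f)\,\|f_n-g_n\|\le q_n\,\|f_n-f\|. \tag{1}
$$
Indeed, if $f_n=g_n$, the left side is zero. Otherwise $f_n=t_n\in T$, so that $\|f_n-g_n\|\le q_n$ and $\delta(f)\le\|f_n-f\|$. Now take expectations and use the triangle inequality. ∎

**Lemma 2. The tail bound.** *For a kernel estimate with deterministic $h$, every density $f$ and every $u\ge0$,*
$$
P(J_n-EJ_n\ge u)\le\exp\Big(-\frac{nu^2}{8\|K\|^2}\Big).
$$

**Proof.** Let $E_i$ denote expectation given $X_1,\dots,X_i$. Let $J_n^{(i)}$ be the error obtained when $X_i$ is replaced by an independent copy. Only one summand of $g_n$ changes, so $|J_n-J_n^{(i)}|\le c:=2\|K\|/n$. The variables
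$$
D_i=E_iJ_n-E_{i-1}J_n=E_i\big(J_n-J_n^{(i)}\big)
$$
therefore satisfy $|D_i|\le c$, $E_{i-1}D_i=0$ and $\sum_iD_i=J_n-EJ_n$.

Let $\lambda\ge0$. By convexity, $e^{\lambda x}\le\cosh\lambda c+(x/c)\sinh\lambda c$ on $[-c,c]$. Hence $E_{i-1}e^{\lambda D_i}\le\cosh\lambda c\le e^{\lambda^2c^2/2}$. Markov's inequality and successive conditioning give
$$
P(J_n-EJ_n\ge u)\le e^{-\lambda u+n\lambda^2c^2/2}.
$$
Take $\lambda=u/(nc^2)$. ∎

The next three theorems are Devroye's, and carry his numbers. Theorems 1 and 3 were already immediate in his paper, and are included for completeness.

**Theorem 1. Consistency.** *If $E\|g_n-f\|\to0$ and $q_n\to0$, then $E\|f_n-f\|\to0$.*

**Proof.** We always have $\|f_n-g_n\|\le q_n$. ∎

**Theorem 2. Asymptotic optimality.** *Let $g_n$ be a kernel estimate with deterministic smoothing factors $h=h_n$. Suppose that*

(i) *$T$ is $L_1$-closed in the set of densities;*

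(ii) *$R_n(T)\le q_n\to0$;*

(iii) *for every $f\in T$,*
$$
\inf_{\substack{u,v\ge0\\u+v=q_n-R_n(T)}}\Big\{2\exp\Big(-\frac{nu^2}{32\|K\|^2}\Big)+P(\|t_n-f\|>v)\Big\}=o\big(E\|t_n-f\|\big).
$$

*Then $f_n$ is asymptotically optimal for all densities.*

**The conditions of Theorem 2.** These are the original conditions (i)–(iii). The original also lists a fourth, that $\|t_n\|$ be uniformly bounded, which is automatic when $t_n$ is a density. If signed functions are admitted into $T$ and $\|t_n\|\le M$, the only change is that $1+\kappa$ becomes $M+\kappa$ in Lemma 1.

The conditions $h\to0$ and $nh^d\to\infty$, under which (a) is proved, are not among the hypotheses. Devroye remarks that (ii) forces them for most kernels, but not for those whose Fourier transform equals one near the origin. The proof below does not use them, so it also covers these exceptional kernels.

**Proof of Theorem 2.** If $f\notin T$, then $\delta(f)>0$ by (i), and $q_n/\delta(f)\to0$ by (ii). Part B of Lemma 1 gives $E\|f_n-f\|\sim E\|g_n-f\|$.

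If $f\in T$, insert Lemma 2 into part A of Lemma 1, with $\kappa=\|K\|$. This bounds $\big|E\|f_n-f\|-E\|t_n-f\|\big|$ by $1+\|K\|$ times the infimum in (iii), which is $o(E\|t_n-f\|)$. ∎

The first half of this proof uses only that $t_n\in T$, that $T$ is closed and that $q_n\to0$. It thus applies to any $g_n$ with finite expected error, including inconsistent estimates and kernel estimates with data-based smoothing factors. Part B of Lemma 1 also shows that the equivalence is uniform over $\{f:\delta(f)\ge\delta_n\}$ whenever $q_n/\delta_n\to0$.

**Theorem 3. Preserving minimaxity.** *Suppose that $\|g_n\|\le\kappa$ for all $n$, that $q_n\ge R_n(T)$, and that*
$$
\inf_{\substack{u,v\ge0\\u+v\le q_n-R_n(T)}}\Big\{\sup_{f\in T}P(J_n-EJ_n\ge u)+\sup_{f\in T}P(\|t_n-f\|>v)\Big\}=o\Big(\sup_{f\in T}E\|t_n-f\|\Big).
$$
*Then $\sup_{f\in T}E\|f_n-f\|\sim\sup_{f\in T}E\|t_n-f\|$. In particular, $f_n$ attains the minimax rate on $T$ whenever $t_n$ does.*

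**Proof.** In part A of Lemma 1, take the supremum over $f\in T$ and then the infimum over $u,v$. ∎

## 4. A case study: The normal density

Let $d=1$ and $n\ge2$, and let $T$ be the class of normal densities. Put
$$
\hat\mu=\frac1n\sum_{i=1}^nX_i,\qquad\hat\sigma^2=\frac1n\sum_{i=1}^n(X_i-\hat\mu)^2,
$$
and let $t_n$ be the normal density with this mean and variance. Let $g_n$ be the kernel estimate whose kernel is a symmetric unimodal density and whose smoothing factor is $h=a_n\hat\sigma$, with $a_n>0$ deterministic.

**Theorem 4. The normal class.** *In this setting, suppose that for some constant $c>7$,*
$$
R_n(T)+c\sqrt{\frac{\log n}{n}}\le q_n\to0.
$$
*Then $f_n$ is asymptotically optimal for all densities.*

Part B of Theorem 5 in Devroye (1989a) treats $a_n$ proportional to $n^{-1/5}$ and $c>20$. It is restricted to densities for which $E|\hat\sigma-\sigma|=o(n^{-2/5})$, where $\sigma$ is a scale parameter of $f$. The restriction disappears because (1) does not depend on how $h$ is chosen. We do not revisit the other parts of that theorem.

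## 5. Appendix: The proof of Theorem 4

### 5.1. Densities outside $T$

Convergence in $L_1$ implies weak convergence, and a probability law that is a weak limit of normal laws is normal or a point mass. Hence $T$ is closed in the set of densities, and part B of Lemma 1 settles the case $f\notin T$.

### 5.2. The distance between the two estimates

Let $f\in T$. By location and scale invariance, we may take $f$ standard normal.

For a symmetric unimodal density $p$ and $s>0$, put $p_s(x)=p(x/s)/s$. Then $p_s\ge p/s$ if $s\ge1$, and $p\ge sp_s$ if $s\le1$. Since $\|p_s-p\|=2\int(p-p_s)_+=2\int(p_s-p)_+$, we obtain the known bound $\|p_s-p\|\le2|s-1|$, which Devroye also uses. Moreover, $\|f(\cdot-m)-f\|\le|m|\,\|f'\|\le|m|$.

Following Devroye, we compare $g_n$ with the kernel estimate that has the deterministic smoothing factor $a_n$. Let $J_n^0$ be the error of that estimate, and put $\Delta=|\hat\sigma-1|$. The two bounds above give
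$$
|J_n-J_n^0|\le2\Delta,\qquad\|t_n-f\|\le2\Delta+|\hat\mu|.
$$
In particular $EJ_n^0\le R_n(T)+2E\Delta$, and so
$$
\|t_n-g_n\|\le R_n(T)+2E\Delta+(J_n^0-EJ_n^0)+4\Delta+|\hat\mu|. \tag{2}
$$

### 5.3. Conclusion of the proof

We use the Gaussian concentration inequality (Boucheron, Lugosi and Massart, 2013, Theorem 5.6). If $X$ is a standard normal vector in $\mathbb R^n$ and $\varphi$ is $\ell$-Lipschitz for the Euclidean norm, then for $s>0$,
$$
P\big(|\varphi(X)-E\varphi(X)|\ge s\big)\le2e^{-s^2/(2\ell^2)}.
$$
This applies to both $\hat\mu$ and $\hat\sigma$, with $\ell=n^{-1/2}$. Integrating the tail gives $\operatorname{Var}\hat\sigma\le4/n$. As $E\hat\sigma^2=1-1/n$, we have $1-5/n\le(E\hat\sigma)^2\le E\hat\sigma\le1$. Therefore $\Delta\le|\hat\sigma-E\hat\sigma|+5/n$ and $E\Delta=O(n^{-1/2})$.

Fix $b$ with $1<b<c/7$, and put $s=b\sqrt{(\log n)/n}$. By Lemma 2 and Gaussian concentration, the inequalities
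$$
J_n^0-EJ_n^0<2s,\qquad|\hat\sigma-E\hat\sigma|<s,\qquad|\hat\mu|<s
$$
all hold outside an event of probability at most $5n^{-b^2/2}$. When they hold, (2) gives
$$
\|t_n-g_n\|\le R_n(T)+7s+O(n^{-1/2}),
$$
with a nonrandom remainder. For large $n$ this is less than $q_n$, and then $f_n=t_n$. Since $\|f_n-t_n\|\le2$ always, for large $n$ we have
$$
\big|E\|f_n-f\|-E\|t_n-f\|\big|\le10\,n^{-b^2/2}=o(n^{-1/2}).
$$

Finally, let $\Phi$ be the standard normal distribution function. Comparing the masses that $t_n$ and $f$ give to $(-\infty,\hat\mu]$ shows that $\|t_n-f\|\ge|\Phi(\hat\mu)-1/2|$. As $\sqrt n\,\hat\mu$ is standard normal,
$$
E\|t_n-f\|\ge2\Phi(-1)\big(\Phi(n^{-1/2})-\tfrac12\big)\ge2\Phi(-1)f(1)\,n^{-1/2}.
$$
Thus $E\|f_n-f\|\sim E\|t_n-f\|$. ∎
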